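# On the universal consistency of Extra-Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Extra-Trees algorithm splits each cell along the best of $K$ random cuts and stops when fewer than $m$ observations remain. We ask whether $m=m_n$ can be chosen so that the forest is consistent for every bounded response and every design density on $[0,1]^p$ bounded away from zero and infinity. For $K=2$, this holds if and only if $m_n\to\infty$ and $m_n/n\to0$. For the default value $K=p$ in dimension $p\ge3$, no choice of $m_n$ works. The main step is to show that, for every $K\ge2$ and every fixed $m$, the forest can be asymptotically biased even when the design is uniform and the regression function is constant. Noise laws producing such a bias exist arbitrarily close to every atomless law with bounded support. All results hold for any number of trees.

**Keywords:** Extra-Trees, random forests, universal consistency, relative entropy.

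**MSC 2020 subject classifications:** primary 62G08; secondary 62G20, 60G55.

## 1 Introduction and main results

### 1.1 Background

A basic requirement for a nonparametric regression method is that it recover $f(x)=\mathbb E[Y\mid X=x]$ from a large sample, whatever the form of $f$. Nearest neighbor rules do so when the number of neighbors tends to infinity and is negligible compared with the sample size (Stone, 1977). This paper studies the same question for Extra-Trees (Geurts, Ernst and Wehenkel, 2006), one of the standard tree ensembles.

The difficulty is that the same responses select the cuts and fill the leaves. Consistency is well understood when the cuts ignore the responses (Biau, Devroye and Lugosi, 2008). For greedy cuts, it is known for additive models (Scornet, Biau and Vert, 2015) and under an impurity decrease condition (Chi et al., 2022). The closest positive result is that of Blum et al. (2023), who treat a version of Extra-Trees under a probabilistic form of that condition. These assumptions restrict the regression function.

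In practice the node size is a small constant. This alone does not prevent consistency: Arnould, Boyer and Scornet (2023) proved that median forests with one observation per leaf are consistent. On the negative side, Tang, Garreau and von Luxburg (2018) gave conditions under which deep forests fail, and a recent preprint (*Inconsistency of deep random forests*, 2026) proves inconsistency for bootstrap forests with fixed node size. The bias of trees on imbalanced binary data is discussed by Phelps, Lizotte and Woolford (2025). Greedy trees can also overlook a checkerboard when other cuts are always more attractive (Devroye, Györfi and Lugosi, 1996, Chapter 20; Biau, Devroye and Lugosi, 2008).

We show that Extra-Trees face two obstructions. With a fixed node size, the selection of cuts creates a bias that averaging cannot remove. With a growing node size and the default $K=p\ge3$, a checkerboard can stay hidden in spite of the random thresholds, however slow the growth. For $K=2$ the second obstruction disappears, and we obtain a necessary and sufficient condition with no structural assumption on $f$.

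Two limitations should be noted. The bias that we construct is very small, and we make no claim about its size for common noise laws. Also, when $3\le K<p$, we leave open the sequences $m_n\to\infty$ with $m_n=O((\log n)^9)$.

We now define the algorithm and state the results. Section 2 bounds the information that the cuts carry about the sample. Sections 3 and 4 treat growing and fixed node sizes. Section 5 contains the proofs.

### 1.2 Extra-Trees

**Splitting rule.** Let $(X_i,Y_i)_{1\le i\le n}$ be independent copies of $(X,Y)\in[0,1]^p\times\mathbb R$. A *box* is a product of intervals. The cut $(j,u)$ divides a box $A$ into $A_0$ and $A_1$ at relative position $u\in(0,1)$ along coordinate $j$. If these boxes contain $N,N_0,N_1$ observations with mean responses $\bar Y,\bar Y_0,\bar Y_1$, the score of the cut is
$$\Delta=\frac{N_0N_1}{N}(\bar Y_0-\bar Y_1)^2=\frac{N}{N_0N_1}\Big(\sum_{X_i\in A_0}(Y_i-\bar Y)\Big)^2. \tag{1}$$

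**Definition 1.1.** The tree with $K\le p$ proposals and node size $m\ge2$ is grown from $[0,1]^p$ as follows. A cell with fewer than $m$ observations is a leaf and predicts their mean response. In any other cell:

1. draw $K$ distinct coordinates uniformly, in random order;
2. for each of them, propose a threshold uniformly between the smallest and largest values observed in the cell;
3. split along the first proposal with maximal score.

Stopping also when the responses are constant would not change the predictions. The default values of Geurts et al. for regression are $K=p$ and $m=5$.

**Forests.** Write $T_n$ for one tree and $\hat F_n$ for the average of any number of trees, possibly infinite, grown independently on the whole sample. The risk is $\mathcal R_n=\mathbb E(\hat F_n(X)-f(X))^2$. Throughout, $p$ and $K$ are fixed. We may and do assume $m_n\le n+1$.

### 1.3 Main results

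**Assumption 1.2.** The response $Y$ is bounded, and $X$ has a density on $[0,1]^p$ bounded away from zero and infinity.

We call the forest *universally consistent* if $\mathcal R_n\to0$ for every law satisfying Assumption 1.2. All our counterexamples have a uniform design.

**Theorem 1.3.** *Let $2\le K\le p$ and $m\ge2$ be fixed. Let $\nu_0$ be an atomless law with bounded support. There are arbitrarily small $\varepsilon>0$ and compactly supported, absolutely continuous laws $\nu_1$ with the following property. If $X$ is uniform and $Y\sim(1-\varepsilon)\nu_0+\varepsilon\nu_1$ is independent of $X$, then*
$$\lim_{n\to\infty}\mathbb E\hat F_n(X)\quad\text{exists and differs from }\mathbb EY.$$
*In particular $\liminf\mathcal R_n>0$.*

For $K=1$ the cuts ignore the responses, so that $\mathbb E\hat F_n(X)=\mathbb EY$ in this model. The condition $K\ge2$ is therefore sharp.

**Theorem 1.4.** *Assume either that $K=p\ge3$ and $m_n$ is unbounded, or that $3\le K\le p$ and $\limsup m_n/(\log n)^9=\infty$. There is a continuous function $f$ such that, for uniform $X$ and any bounded, centered, independent additive noise, $\limsup\mathcal R_n\ge1/4$.*

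**Theorem 1.5.**

*(i) For $K=2$ and any $p\ge2$, the forest is universally consistent if and only if $m_n\to\infty$ and $m_n/n\to0$.*

*(ii) For $K=p\ge3$, there is no sequence $(m_n)$ for which the forest is universally consistent.*

## 2 Information carried by the splits

### 2.1 An auxiliary tree

We compare the data $D$ with a Poisson process of law $Q$, in two settings.

- In the *sample setting*, $Q$ has intensity $n\mathbb P_{X,Y}$ and the volume of a box is $|A|=n\,\mathrm{Leb}(A)$.
- In the *homogeneous setting*, $Q$ has intensity $\mathrm{Leb}\otimes\nu$ on $\mathbb R^p\times\mathbb R$ and $|A|=\mathrm{Leb}(A)$.

Restrictions to a box are denoted by $D_A$ and $Q_A$. The positive constants $c,C$ may change from line to line.

A box is *regular* if, in every coordinate, its observations span at least half of its side. The *auxiliary tree* never stops. It applies steps 1–3 in regular boxes, and draws $(j,u)$ uniformly in the others. We couple it with the true tree, which it follows along each branch until a leaf or an irregular cell is met. Given the data, its cut in $A$ has a density
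$$q_A(j,u)\le2K \tag{2}$$
with respect to the uniform law on $\{1,\dots,p\}\times(0,1)$.

For a root box $R$, let $\tau_v$ be the auxiliary tree stopped at the first cells of volume at most $v$. The *path* of a point is the sequence of cells containing it, and $A_v$ is the terminal cell of $\tau_v$ on this path.

**Lemma 2.1.** *Fix the data, a point of $R$ and $v<|R|$. For a constant $C$ depending only on $K$:*

*(i) for every $w$, the expected number of cells on the path with volume in $(w,2w]$ is at most $C$;*

*(ii) $\mathbb P(|A_v|\le av)\le Ca$ for all $a>0$;*

*(iii) the expected number of splits of $\tau_v$ is at most $C|R|/v$.*

### 2.2 An entropy bound

By (2), the law of $\tau_v$ has density at most $(2K)^{\#\text{splits}}$ with respect to the *totally randomized* tree, whose cuts are all uniform. Dombry and Duchamps (2021, Proposition 2.1) obtained such a bound for their softmax trees. We convert it into an information bound, in the spirit of Russo and Zou (2016), and share this information among the cells.

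Let $H$ denote relative entropy. We shall often use the standard inequality
$$P(E)\le\frac{H(P\mid Q)+\log2}{\log(1/Q(E))}. \tag{3}$$

**Proposition 2.2.** *Let $D_R$ have law $P$, and put $h=H(P\mid Q_R)$. For a terminal cell $A$ of $\tau_v$, let $h_A$ be the entropy relative to $Q_A$ of the law of $D_A$ given $\tau_v$. Then*
$$\mathbb E\sum_Ah_A\le h+C|R|/v,$$
*where $C$ depends only on $K$. For a tree independent of the data, the same sum is bounded by $h$.*

In the sample setting, define
$$\operatorname{disc}(A)=\sup_{B\subset A\text{ box}}\ \max_{k\in\{0,1\}}\Big|\sum_{X_i\in B}Y_i^k-n\,\mathbb E[Y^k\mathbf 1_B(X)]\Big|.$$
The next bound contains no factor $\log n$, which allows node sizes that grow arbitrarily slowly.

**Proposition 2.3.** *Under Assumption 1.2, let $1\le v<n$. With probability at least $1-Cv^{-1/5}$, every cell $A$ on the auxiliary path of $X$ with $|A|\ge v$ is regular and satisfies $\operatorname{disc}(A)\le2|A|^{5/8}$. Moreover, $A_v$ contains $m$ observations or more with probability at most $Cv/m$.*

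## 3 Growing node size

### 3.1 Estimation and approximation errors

Let $L_n$ be the leaf of the true tree that contains $X$. For a box $A$, let $f_A=\mathbb E[f(X)\mid X\in A]$. Assumption 1.2 is in force.

**Proposition 3.1.** *For any $K$, if $m_n\to\infty$, then $\mathbb E(T_n(X)-f_{L_n})^2\to0$.*

**Proposition 3.2.** *If $K=2$ and $m_n/n\to0$, then $\mathbb E(f_{L_n}-f(X))^2\to0$.*

With two proposals, at most one side of a cell can stay long, and any variation of $f$ along that side shows in the score. With three proposals, two sides can stay long and conceal an interaction.

### 3.2 Hiding an interaction

We attract the cuts to other coordinates by means of a function that is rough at every scale.

**Lemma 3.3.** *There are an integer $b\ge2^9$ and constants $c,C$ with the following property. Let $(a_i)_{i\ge0}$ be positive and summable, with $b^{-1/8}\le a_{i+1}/a_i\le b^{1/8}$, and set*
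$$G(x)=\sum_{i\ge0}a_ib^{-i}\sin(2\pi b^ix).$$
*For every interval $I$ with length in $[b^{-i},b^{1-i})$, every affine function $\lambda$ and every $\varepsilon>0$,*
$$\mathrm{Leb}\{x\in I:|G(x)-\lambda(x)|\le\varepsilon a_ib^{-i}\}\le C\varepsilon^c\,\mathrm{Leb}(I).$$

## 4 Fixed node size

### 4.1 The limiting mean prediction

We now fix $m$ and work in the homogeneous setting. Let $\mathcal N_\Lambda$ be the set of laws $\nu$ with bounded support, variance at least $1/\Lambda$ and third absolute moment at most $\Lambda$. Write $\|\nu\|$ for the essential supremum of $|Y|$. Let $\beta_V(\nu)$ be the expected prediction, at a uniform point, of a tree grown on Poisson data in a box of volume $V$. An empty root predicts zero.

**Lemma 4.1.** *For all $\Lambda,\varepsilon>0$ there are $c,v_*>0$ such that, if $\nu\in\mathcal N_\Lambda$, $|A|\ge v_*$, $D_A\sim Q_A$ and $(j,u)$ is uniform and independent of $D_A$, then $\mathbb P(q_A(j,u)<c)\le\varepsilon$.*

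**Proposition 4.2.** *For $\nu\in\mathcal N_\Lambda$, the limit $\beta(\nu)=\lim_{V\to\infty}\beta_V(\nu)$ exists, and*
$$|\beta_V(\nu)-\beta(\nu)|\le C\|\nu\|V^{-\gamma},$$
*where $C,\gamma>0$ depend only on $p,K,m,\Lambda$. If $X$ is uniform and $Y\sim\nu$ is independent of $X$, then $\mathbb E\hat F_n(X)\to\beta(\nu)$.*

### 4.2 A discontinuity in the noise law

We do not compute $\beta$. We show that it jumps along a family of laws whose mean varies continuously.

Let $K\ge2$. Fix a small $\delta>0$, depending only on $p$, and let $r$ be a large prime. Put
$$r_1=r-1,\qquad r_2=r,\qquad r_3=\lfloor\delta r\rfloor,\qquad M=r_1+r_2+r_3,$$
and partition $\{1,\dots,M\}$ into sets $I_1,I_2,I_3$ of sizes $r_1,r_2,r_3$.

A cut separating a set $I$ of $k$ observations from the other $N-k$ has score $(e_I\cdot\mathbf Y)^2$, where $\mathbf Y$ is the vector of responses and
$$e_I=\sqrt{\frac N{k(N-k)}}\Big(\mathbf 1_I-\frac kN\Big).$$
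In $\mathbb R^M$, set $\ell=e_{I_1}+e_{I_2}$. In Section 5.3 we choose a generic point $y$ of the hyperplane $\ell^\perp$ such that, coordinatewise,
$$y=e^M+\mathbf 1_{I_1}-\mathbf 1_{I_2}+O(1/M). \tag{4}$$
With $\eta=e^{-M^2}$ and $U$ uniform on $[0,1]$, define
$$\nu^t=\frac1{1+M\eta}\Big(\nu_0+\eta\sum_{i=1}^M\mathrm{Law}(y_i+t\ell_i+t^2U)\Big).$$

**Proposition 4.3.** *Let $V=e^{M^4}$ and $V'=(1+M\eta)V$. For $r$ large enough,*
$$\lim_{t\downarrow0}\big(\beta_{V'}(\nu^t)-\beta_{V'}(\nu^{-t})\big)\ge e^{-2M^3}.$$

The mechanism is as follows. In a cell with responses close to $y$, isolating the high group $I_1$ and isolating the low group $I_2$ have nearly equal scores, and the sign of $t$ decides between them. The two cuts delimit a quadrant that contains no observation. The group isolated first receives all of it.

## 5 Proofs

### 5.1 Proofs related to Section 2

**Proof of Lemma 2.1.** The ratio of the volumes of two successive cells on the path is $u$ or $1-u$. By (2), its conditional density is at most $4K$. It is therefore below $1-1/(8K)$ with probability at least $1/2$, which gives (i). Summing (i) over dyadic values of $w$ yields
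$$\mathbb E\sum_{A\text{ on the path},\ |A|>v}\frac v{|A|}\le C.$$
From $A$, the path moves to a volume below $av$ with probability at most $4Kav/|A|$. This gives (ii). Integrating the display over the point of $R$ gives (iii). ∎

**Proof of Proposition 2.2.** Let $P_0$ be the law of the totally randomized tree stopped at volume $v$. By the chain rule and (2),
$$H(\mathrm{Law}(\tau_v,D_R)\mid P_0\otimes Q_R)\le h+\log(2K)\,\mathbb E[\#\text{splits}].$$
By the chain rule in the other order, the left side is at least $\mathbb E\,H(\mathrm{Law}(D_R\mid\tau_v)\mid Q_R)$. Since $Q_R$ is a product over the cells, superadditivity of relative entropy bounds this from below by $\mathbb E\sum_Ah_A$. Lemma 2.1(iii) concludes. For an independent tree, only superadditivity is needed. ∎

**Proof of Proposition 2.3.** The design density is bounded, so we may take the test point uniform. We may also assume that $v$ is large.

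Let $|A|\le w$, and divide each side of $A$ into $\lceil w\rceil$ equal parts. Each sub-box lies between two grid boxes whose volumes differ by at most $2p$. Bernstein's inequality for Poisson sums and a union bound over the grid boxes give
$$Q(\operatorname{disc}(A)>w^{5/8})\le Ce^{-cw^{1/4}}.$$

The sample is the Poisson process conditioned to have $n$ points, so its relative entropy is at most $1+\log n$. For $v\le w\le2n$, Proposition 2.2 gives
$$\mathbb Eh_{A_w}\le\frac wn(1+\log n)+C\le C\log w.$$
By (3), $\mathbb P(\operatorname{disc}(A_w)>w^{5/8})\le Cw^{-1/5}$. Sum over $w=2^kv$, and note that a cell on the path with volume in $(w/2,w]$ is contained in $A_w$. This proves the discrepancy bound. Regularity follows, because an irregular box contains an empty box of a quarter of its volume.

Finally, each observation shares its cell with the test point with probability at most $v/n$. Markov's inequality gives the last claim. ∎

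### 5.2 Proofs related to Section 3 and proof of Theorem 1.4

**Proof of Proposition 3.1.** Put $v=\sqrt{m_n}$. By Lemma 2.1(ii) and Proposition 2.3, the following hold with probability tending to one: $A_v$ has fewer than $m_n$ observations, $|A_v|\ge\sqrt v$, and every cell of the path down to $A_v$ is regular with $\operatorname{disc}(A)\le2|A|^{5/8}$. The leaf $L_n$ is then one of these cells, and $|T_n(X)-f_{L_n}|\le C|L_n|^{-3/8}\to0$. Boundedness concludes. ∎

**Proof of Proposition 3.2.** Let $\mathrm{Var}_A$ and $\mathrm{Cov}_A$ refer to the law of $X$ given $X\in A$. The population version of $\Delta/N$ is
$$\Gamma(A,j,u)=\mathrm{Cov}_A(f,\mathbf 1_{A_0})^2/\mathrm{Var}_A(\mathbf 1_{A_0}).$$
Let $A^0,A^1,\dots$ be the auxiliary path of $X$. Fix $d$ and let $n\to\infty$.

By (2), $1/\mathrm{Leb}(A^{2d})$ is tight. We apply the Glivenko–Cantelli theorem for boxes to $A^0,\dots,A^{2d}$. With probability tending to one, these cells are regular and contain at least $m_n$ observations, so they belong to the true tree. Their proposals are asymptotically uniform in total variation. Also $\Delta/N-\Gamma\to0$ in probability, uniformly over their cuts. For cuts with a light child, this uses that each quantity is at most $C$ times the corresponding relative mass of that child.

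Let $W(A)$ be the sum of the products of two distinct sides of $A$. With probability bounded below, the two longest sides are proposed and both thresholds fall in $[1/4,3/4]$. Whichever is selected, $W$ then decreases by a fixed proportion. Hence
$$\mathbb EW(A^k)\le C(1-c)^k+o(1). \tag{5}$$

Let $j_k$ be the longest direction of $A^k$. The expected values of $\Gamma$ at the selected cuts sum to at most $\mathrm{Var}f(X)$, by orthogonality of martingale increments. Coordinate $j_k$ is proposed with probability $2/p$, and the selected score is at least the score of each proposal. Thus
$$\sum_{k<2d}\mathbb E\int_0^1\Gamma(A^k,j_k,u)\,du\le C+o(1). \tag{6}$$

Let $\psi$ be smooth. On $A^k$, it is within $C_\psi W(A^k)^{1/2}$ of a smooth function of coordinate $j_k$ alone. Writing that function as an integral of step functions gives
$$|\mathrm{Cov}_{A^k}(f,\psi)|\le C_\psi\Big(W(A^k)+\int_0^1\Gamma(A^k,j_k,u)\,du\Big)^{1/2}.$$
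Furthermore,
$$\mathbb E(f_{L_n}-f(X))^2\le\mathbb E\,\mathrm{Var}_{A^k}(f)+o(1)\le\mathbb E\,\mathrm{Cov}_{A^k}(f,\psi)+C\|f-\psi\|_2+o(1).$$
Average over $d\le k<2d$ and use (5) and (6). Then let $n\to\infty$, $d\to\infty$ and $\psi\to f$ in $L^2$, in this order. ∎

**Proof of Lemma 3.3.** The function $\sin(2\pi t)$ is at positive uniform distance from the affine functions on $[0,1]$. On the span of $1$, $t$ and $\sin(2\pi t)$, the uniform norm controls that of the derivative. Hence there is $\theta>0$ such that, for every affine $\lambda$, we have $|\sin(2\pi t)-\lambda(t)|\ge\theta$ on some subinterval of length $\theta$.

Rescale a $b$-adic interval of generation $l$ to $[0,1]$. There, $G/(a_lb^{-l})$ is the sum of $\sin(2\pi t)$, an affine function and an error at most $Cb^{-7/8}$. Indeed, the term of index $l+k$ is at most $b^{-7k/8}$, and the term of index $l-k$ has second derivative at most $4\pi^2b^{-7k/8}$.

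For $b$ large, every interval of generation $l\ge i$ therefore has a child on which
$$|G-\lambda|\ge\tfrac\theta2a_lb^{-l}\ge\tfrac\theta2\,b^{-2(l-i)}a_ib^{-i}.$$
Cover $I$ by at most $b+1$ intervals of generation $i$. For at least $c\log(1/\varepsilon)-C$ successive generations, a proportion $1/b$ of what remains is excluded from the sublevel set. The bound follows. ∎

**Proof of Theorem 1.4.** We choose a set $J$ of coordinates, a sequence $(a_i)$, and numbers $v=v_n\to\infty$ such that $v_n/m_n\to0$ along a subsequence.

- In the first case, take $J=\{1\}$ and $v_n=\sqrt{m_n}$. Choose $(n_k)$ with $\sum_kv_{n_k}^{-1/8}<\infty$. Define $i_k$ by $v_{n_k}/n_k\in[b^{-i_k},b^{1-i_k})$, and put $a_i=\sum_kv_{n_k}^{-1/8}b^{-|i-i_k|/8}$.
- In the second case, take $J=\{1,\dots,p-2\}$, $v_n=(\log n)^9$ and $a_i=(i+1)^{-9/8}$.

In both cases Lemma 3.3 applies, and every set of $K$ coordinates meets $J$. Call a box *uncut* if its sides outside $J$ are $[0,1]$. Along the subsequence, if an uncut box has volume $w\ge v$ and one of its sides in $J$ has length in $[b^{-i},b^{1-i})$, then
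$$a_i\ge cw^{-1/8}. \tag{7}$$
In the first case this holds because the side is $w/n$, and in the second because $i\le C\log n$. Set
$$f(x)=\sum_{j\in J}G'(x^j)+\varphi(x),\qquad\varphi(x)=\cos(2\pi x^{p-1})\cos(2\pi x^p).$$
This function is continuous because $\sum a_i<\infty$.

Consider a regular uncut box of volume $w\ge v$ and discrepancy at most $2w^{5/8}$. The sum in (1) is within $Cw^{5/8}$ of its population value.

For $j\notin J$, that value is zero. Except with probability $Cw^{-1/8}$, the proposal leaves at least $cw^{7/8}$ observations on each side. Its score is then at most $Cw^{3/8}$.

For $j\in J$, with side $I$ and threshold $x$, the population value is $w(G(x)-\lambda(x))/\mathrm{Leb}(I)$, where $\lambda$ is the chord of $G$ over $I$. Apply Lemma 3.3 with $\varepsilon=w^{-1/8}$, together with (7). Except with probability $Cw^{-c}$, this value has modulus at least $cw^{3/4}$, and the score is at least $cw^{1/2}$.

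A coordinate outside $J$ is thus selected with probability at most $Cw^{-c}$. By Lemma 2.1(i) and Proposition 2.3, the leaf $L_n$ is uncut with probability at least $1-Cv^{-c}-Cv/m_n$, which tends to one along the subsequence. Since $\varphi$ integrates to zero over every uncut box,
$$\mathbb E[\hat F_n(X)\varphi(X)]=\mathbb E[T_n(X)\varphi(X)]\to0.$$
On the other hand, $\mathbb E[f(X)\varphi(X)]=\mathbb E\varphi(X)^2=1/4$. The Cauchy–Schwarz inequality concludes. ∎

### 5.3 Proofs related to Section 4

**Proof of Lemma 4.1.** Take any sequence of laws in $\mathcal N_\Lambda$ and of boxes with $|A|\to\infty$. We use Donsker's theorem for triangular arrays, whose Lyapunov condition holds, and the Glivenko–Cantelli theorem. For each coordinate, the score divided by the variance of $\nu$ converges in law, locally uniformly in $u\in(0,1)$, to $W(u)^2/(u(1-u))$, where $W$ is a Brownian bridge.

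Almost surely, $W$ is nonzero at an independent uniform point and vanishes somewhere in $(0,1)$. We can therefore choose $g>0$, and then $c'>0$, such that the following holds with probability at least $1-\varepsilon$ for large $|A|$. The box is regular, the cut $(j,u)$ lies within the range of the data and has normalized score above $g$, and every other coordinate has an interval of length $c'$ of admissible thresholds with normalized score below $g$. On this event $q_A(j,u)\ge(c')^{K-1}$. The numbers $g,c'$ do not depend on the sequence, which gives uniformity. ∎

**Proof of Proposition 4.2.** We adapt the weighted contraction argument of Hairer and Mattingly (2011), with relative entropy in the Lyapunov function.

Let $\chi(A)$ be the average over $A$ of the prediction of the true tree rooted at $A$, in expectation given the data. It depends only on the *normalized configuration*, obtained by mapping $A$ affinely onto $[0,1]^p$.

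A *state at level $v$* is a pair $s=(A,P)$, where $|A|\le v$ and $P$ is a law for $D_A$ with $h=H(P\mid Q_A)<\infty$. Put
$$\bar\chi(s)=\mathbb E_P\chi(A),\qquad\mathcal L_v(s)=(v/|A|)^{1/2}(1+h).$$
Fix $a\le1/16$, to be chosen below. Grow $\tau_{av}$ from $A$ and draw a uniform point of $A$. Its cell $A_{av}$, together with the law of the data in that cell given the tree, is a random state $s_1$ at level $av$.

*Drift.* For a constant $C_1\ge1$ independent of $a$,
$$\mathbb E\mathcal L_{av}(s_1)\le\sqrt a\,\mathcal L_v(s)+C_1. \tag{8}$$
This is clear if $|A|\le av$, since then $s_1=s$. Otherwise, Lemma 2.1(ii) bounds $\mathbb E(av/|A_{av}|)^{1/2}$ by a constant, and Proposition 2.2 gives
$$\mathbb E\sum_B\frac{|B|}{|A|}\Big(\frac{av}{|B|}\Big)^{1/2}h_B\le\frac{av}{|A|}h+C\le\Big(\frac{av}{|A|}\Big)^{1/2}h+C.$$

*Comparison with the true tree.* Suppose $|A|>av$. The two trees agree down to volume $av$ unless some sub-box of volume $av/4$ contains fewer than $m$ points. Such a box contains a cell of the grid with $\lceil8/a\rceil$ parts per side. This event has $Q$-probability at most $C_ae^{-c_av}$. By (3), for large $v$,
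$$|\bar\chi(s)-\mathbb E\bar\chi(s_1)|\le C_a\|\nu\|\,\mathcal L_v(s)/v. \tag{9}$$

*Overlap.* Put $L=16C_1$ and $a=1/(32L^3)$. Suppose $\mathcal L_v(s)\le L$, so that $h\le L$ and $|A|\ge v/L^2>av$.

First replace $\tau_{av}$ by an independent totally randomized tree. The successive volume ratios on the path of a uniform point are then independent with density $2z$ on $(0,1)$. Their negative logarithms are exponential. By lack of memory, $|A_{av}|/(av)$ also has density $2z$.

Let $\mu_0$ be the law of the normalized Poisson configuration in a box with this random volume. It does not depend on $s$. By Proposition 2.2, $\mathbb Eh_{A_{av}}\le aL^3=1/32$. By Pinsker's inequality, the law of the normalized configuration in $A_{av}$ is within $1/8$ of $\mu_0$ in total variation.

The totally randomized tree has at most $C/a$ splits on average. Each split cell has volume above $av$, and the restriction of $P$ to it has relative entropy at most $L$. By Lemma 4.1 and (3), for large $v$, the product of the densities $q_B$ over all its splits exceeds a constant $c_1>0$ with probability at least $7/8$.

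This product is the likelihood ratio of the auxiliary tree. Under the auxiliary tree, the law of the normalized configuration therefore dominates $c_1\mu$, for some measure $\mu\le\mu_0$ of mass at least $3/4$. For two such states, these laws have a common part of mass $c_2=c_1/2$.

*Contraction.* Put $\alpha=c_2/(4C_1)$ and
$$\omega(v)=\sup_{s,s'}\frac{|\bar\chi(s)-\bar\chi(s')|}{2+\alpha S},\qquad S=\mathcal L_v(s)+\mathcal L_v(s').$$
Note that $\omega\le\|\nu\|$.

If $S\le L$, realize the common part as an event of probability $c_2$ on an extension of each probability space. Its contributions to $\mathbb E\bar\chi(s_1)$ and $\mathbb E\bar\chi(s_1')$ cancel. On the complementary events, condition the data laws on these events as well. Conditioning on a binary variable increases the average relative entropy by at most $\log2$, so it at most doubles the bound (8). If $S>L$, remove nothing. In both cases, drawing the two remaining states independently gives
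$$|\mathbb E\bar\chi(s_1)-\mathbb E\bar\chi(s_1')|\le\omega(av)\Big(2-2c_2\mathbf 1_{S\le L}+\alpha\big(S/2+4C_1\big)\Big).$$
The last factor is at most $2-c_2+\alpha S/2$ if $S\le L$, and at most $2+3\alpha S/4$ otherwise. It is thus at most $(1-c)(2+\alpha S)$. With (9), for large $v$,
$$\omega(v)\le(1-c)\,\omega(av)+C\|\nu\|/v.$$
Iterating gives $\omega(v)\le C\|\nu\|v^{-\gamma}$.

For $V\le V_1\le2V$ we obtain $|\beta_V-\beta_{V_1}|\le C\omega(2V)$. Summing over dyadic scales proves the first claim. A sample of size $n$ is a state at level $n$ with entropy at most $1+\log n$. Hence $|\mathbb ET_n(X)-\beta_n|\le C(1+\log n)\,\omega(n)\to0$. ∎

**Proof of Proposition 4.3.** By scale invariance, we may work in a cube $R$ of volume $V$ with the following Poisson data. *Background* points have intensity $1$ and responses of law $\nu_0$. *Special* points of type $i$ have intensity $\eta$ and responses $y_i+t\ell_i+t^2U$, with an independent $U$ for each point.

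We use the same points and the same tree randomness for all $t$. Differences of scores are polynomials in $t$, so the partition stabilizes as $t\downarrow0$ and as $t\uparrow0$. Call the limiting trees $T^+$ and $T^-$. A *fork* is a node at which they select different proposals, having agreed at all its ancestors. Forks are disjoint. By dominated convergence, the limit in the proposition equals
$$\frac1V\,\mathbb E\sum_{A\text{ fork}}\int_A(T^+-T^-). \tag{10}$$

**Step 1: choice of $y$ and description of the forks.** Put $\kappa_k=(M/(r_k(M-r_k)))^{1/2}$. Then
$$\Big(\frac{\kappa_1}{\kappa_2}\Big)^2=\frac{r(r-1+r_3)}{(r-1)(r+r_3)}.$$
The prime $r$ occurs here with exponent one, so $\kappa_1/\kappa_2$ is irrational. Also $\kappa_1/\kappa_2=1+O(1/M)$.

The values of $\ell$ on $I_1,I_2,I_3$ are $\kappa_1-\kappa$, $\kappa_2-\kappa$ and $-\kappa$, where $\kappa=(\kappa_1r_1+\kappa_2r_2)/M$. By irrationality, they are distinct, nonzero and not in arithmetic progression, and $\ell$ is not proportional to an integer vector.

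The vector $\mathbf 1_{I_1}-\mathbf 1_{I_2}+z\mathbf 1_{I_3}$ belongs to $\ell^\perp$ for some $z=O(1/M)$, and so do the constants. Thus (4) holds on a nonempty open subset of $\ell^\perp$.

A difference of two scores is the product of the two linear forms $(e_I\pm e_{I'})\cdot\mathbf Y$. Summing the coefficients of the special points by type associates with each form a *type vector* in $\mathbb R^M$. Only countably many type vectors are possible. We choose $y$ orthogonal to none of them except the multiples of $\ell$.

If a form has a nonzero background coefficient, it is almost surely nonzero at $t=0$, because $\nu_0$ is atomless. If its background coefficients and its type vector all vanish, it is even in $t$. At a fork, one of the two forms comparing the selected proposals must therefore have zero background coefficients and a type vector in $\mathbb R\ell\setminus\{0\}$.

Such a node contains no background point. Indeed, after replacing $I'$ by its complement if necessary, the form is $e_I-e_{I'}$. A vanishing coefficient forces $|I|=|I'|$, and the type vector would be proportional to an integer vector. The node also contains every type, since $\ell$ has no zero entry.

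Call a fork *simple* if it has exactly $M$ points, which we identify with their types. We may then write the form as $e_I+e_{I'}\in\mathbb R\ell\setminus\{0\}$. Up to an additive constant, its possible values are $0,k',k'',k'+k''$ for some $k',k''>0$. We cannot have $k'=k''$, which would give an arithmetic progression. So the nonempty sets in the common refinement of the two cuts are exactly $I_1,I_2,I_3$, and each cut isolates one of them.

Consider the ratio (value on $I_1$ − value on $I_3$)/(value on $I_2$ − value on $I_3$). For $\ell$ it equals $\kappa_1/\kappa_2\to1$. If one cut isolated $I_3$, it would equal $1\pm\kappa_1/\kappa_3$ or $(1\pm\kappa_2/\kappa_3)^{-1}$, which stays away from $1$. Hence the cuts isolate $I_1$ and $I_2$.

Finally, $(e_{I_1}-e_{I_2})\cdot y>0$ and $\ell\cdot\mathbf Y=t|\ell|^2+O(t^2)$. At a simple fork, therefore, **$T^+$ isolates $I_1$ and $T^-$ isolates $I_2$**, along distinct coordinates $j$ and $j'$.

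**Step 2: good forks contribute positively.** Call a simple fork *good* if the following conditions hold.

- **(G1)** The bounding box of its points has volume at least $1$, and the cell extends beyond each face of this box by at most $\delta$ times the corresponding side.
- **(G2)** In each coordinate and for each $k$, the $k$-th smallest relative position in the bounding box is within $\delta$ of $k/M$.
- **(G3)** Among the $\lfloor M/5\rfloor$ points farthest from $I_2$ in coordinate $j'$, at least $r_3/5$ belong to $I_3$.

In this step, constants depend only on $p$, and $M$ is large given $\delta$. Subtract $e^M$ from the responses in a good fork $A$. They become $1$, $-1$ and $0$ on $I_1$, $I_2$ and $I_3$, up to $o(1)$.

Both cuts divide the volume in proportions $1/2+O(\delta)$. Thus
$$\int_AT^-\le C\delta|A|,\qquad\int_AT^+\ge-C\delta|A|+Z,$$
where $Z$ is the total volume of the leaves of $T^+$ in $A$ containing only points of $I_3$.

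Consider the next split of $T^+$ in the child containing the $N=r_2+r_3$ points of $I_2\cup I_3$. Orient $j'$ so that $I_2$ is on top. With probability at least $1/(12p)$, coordinate $j'$ is proposed with a threshold at relative position in $[1/4,1/3]$. By (G2) and (G3), it cuts off at least $r_3/5$ points, all in $I_3$, and its score is at least $r_3/10$.

By (G2), each other proposal falls within the middle third of the $N$ points with probability at least $1/7$. The two means then differ by at most $C\delta$, so its score is at most $C\delta^2r$. For small $\delta$, the proposal along $j'$ wins, and $Z\ge|A|/10$.

We have shown that $Z\ge|A|/10$ with conditional probability at least $7^{-p}/(12p)$. Fix $\delta$ small enough. Given the data and the splits down to a good fork,
$$\mathbb E\int_A(T^+-T^-)\ge c|A|\ge c. \tag{11}$$

**Step 3: few forks are not good.** Set
$$\rho=\binom M{r_1}^{-1}\binom M{r_2}^{-1},\qquad\Theta=V\eta^M(M/e)^M\rho.$$
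We use the multivariate Mecke formula (Last and Penrose, 2017, Theorem 4.4). It states that the expected number of tuples of distinct Poisson points with a given property is the integral, against the product intensity, of the probability that the tuple has this property once added to the process.

Let $a(\mathbf x)$ be the volume of the bounding box of $\mathbf x\in R^k$. Integrating over the extreme values in each coordinate gives, for $\psi\ge0$,
$$\int_{R^k}\psi(a(\mathbf x))\,d\mathbf x\le Vk^{2p}\int_0^V\psi(a)\,a^{k-2}\big(\log(V/a)\big)^{p-1}da. \tag{12}$$
Given the bounding box, the coordinates are independent. In each one, the ordering is uniform and independent of the $k-2$ interior positions, which are uniform order statistics.

The bounding box of a fork contains no background point, which has probability $e^{-a}$. With $k=M$ and $\psi(a)=e^{-a}$, the right side of (12) is at most $V(M/e)^Me^{o(M)}$. The orderings allow $I_1$ and $I_2$ to be isolated along distinct coordinates with probability at most $4p^2\rho$.

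Given the two coordinates and the two ends used, (G2) or (G3) fails with probability at most $e^{-cM}$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality and from Hoeffding's inequality for sampling without replacement.

If (G1) fails, then $a<1$ or one of $2p$ enlarged boxes has no background point. We may then take $\psi(a)=\mathbf 1_{a<1}+2p\,e^{-(1+\delta)a}$, which also gains a factor $e^{-cM}$.

A fork that is not simple contains $M+1$ special points. By (12), the expected number of such forks is at most $V\eta^{M+1}e^{CM\log M}\le\Theta e^{-M}$. Altogether,
$$\mathbb E\,\#\{\text{forks that are not good}\}\le\Theta e^{-cM}. \tag{13}$$

We also record that
$$\mathbb P(\text{some box in }R\text{ of volume }M^5\text{ has no background point})\le V^Ce^{-M^5/2}\le V^{-2}. \tag{14}$$
Indeed, such a box contains a box of half its volume with vertices on a grid of mesh $V^{-2}$.

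**Step 4: simple forks are frequent.** We prove that
$$\mathbb E\,\#\{\text{simple forks}\}\ge\Theta e^{-o(M)}. \tag{15}$$
Extend the Poisson process to $\mathbb R^p$, the trees using only the points in $R$.

*Reaching a small cell.* Add one special point of each type, all at the same uniform location $z\in R$, and follow the path of $z$ in $T^+$. Put $\theta=M^{-5}$ and $v=M^{5p+20}$.

Outside the event in (14), the cells of volume above $v$ on this path are regular, and they contain at least $M\ge m$ points. Lemma 2.1 uses only (2), so it applies: reaching $A_v$ takes $O(M^4)$ steps on average. At each step, some proposal falls within relative distance $\theta$ of $z$ with probability at most $4K\theta$.

With probability at least $1/2$, therefore, the event in (14) does not occur, and $z$ stays at relative distance at least $\theta$ from the faces of $R$ and from all these proposals. In that case $|A_v|\ge\theta v$. Let $B$ be the box centered at $z$ whose half-sides are powers of two between $\theta/4$ and $\theta/2$ times the sides of $A_v$. Let $B^*$ be its concentric dilate by $4/\theta$. Then $M^{10}\le|B|\le|B^*|\le M^C$, and the following event occurs:

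> $\mathcal E$: we have $B\subset A_v\subset B^*$, the cell $A_v$ contains background points beyond each face of $B$, and no proposal made above $A_v$ meets $B$.

There are at most $(C\log V)^p$ possible shapes for $B$. We fix a deterministic shape, satisfying these volume bounds, for which $\mathbb P(\mathcal E)\ge M^{-C}$.

The event $\mathcal E$ is unchanged when the points of $B$ are moved within $B$. Indeed, by induction along the path, the ranges, the proposals and the scores all stay the same.

Let $B'\subset B$ be the concentric homothetic box of volume $M$. Given everything except their positions, the $N$ Poisson points of $B$ are independent and uniform. They all avoid $B'$ with probability $(1-M/|B|)^N$. This is at least $e^{-M-2}$ unless $N>(1+1/M)|B|$, an event of probability at most $e^{-M}$. The event $\mathcal V$ that $B'$ contains no Poisson point has probability $e^{-M(1+M\eta)}$. Consequently,
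$$\mathbb P(\mathcal E\mid\mathcal V)\ge M^{-C}.$$

Now spread the added points uniformly in $B'$, conditioned on $I_1$ being on top in coordinate 1 and $I_2$ being on top in coordinate 2. This condition has probability $\rho$. It does not change the law of the unordered positions in any coordinate.

Given $\mathcal V$, the remaining data are Poisson outside $B'$. By a Poisson tail bound and a union bound over pairs, the following hold except with probability $M^Ce^{-\sqrt M}$:

- $B^*$ contains at most $M^C$ points, and no special point other than the added ones;
- in every coordinate, these points are separated by at least $e^{-\sqrt M}$ times the side of $B^*$.

Assume these properties and $\mathcal E$. In $A_v$ and its descendants, a proposal falls in any prescribed gap between consecutive observations with probability at least $e^{-\sqrt M}$.

*Removing the background.* Consider such a cell, with $N>M$ points including all the added ones. After division by $e^M$, the responses are within $Ce^{-M}$ of $1$ for special points and of $0$ for background points. We compare scores for these ideal values. The error, at most $M^Ce^{-M}$, is negligible against the margin found below. We designate one gap in each coordinate.

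If a background point lies outside the range of the special points, designate the gap adjacent to that range on such a side. This cut removes only background points. By (1), its score is at least
$$s_0=(M/N)^2\,N/(N-1).$$
At least one coordinate is of this kind, because $B'$ has no background point.

In any other coordinate, both extreme points are special. The partial sums of $Y_i-\bar Y$ are then positive after one point and negative after $N-1$ points, with downward steps of size $M/N$. Designate a gap at which the partial sum has modulus at most $M/(2N)$. Its score is at most $s_0/4$.

With probability at least $e^{-K\sqrt M}/p$, a coordinate of the first kind is proposed and all proposals fall in their designated gaps. The selected cut then removes all the background beyond one face of the bounding box of the special points. After at most $2p$ such steps, the added points form a node. Its ancestors contain background points, so by Step 1 it is common to $T^+$ and $T^-$.

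*Producing the fork.* With probability at least $e^{-K\sqrt M}/p^2$, two proposals at this node isolate $I_1$ and $I_2$, and every other proposal cuts off one point. The first two scores are of order $M$ and the others are bounded. The node is then a simple fork.

Let $\phi(\mathbf x)$ be the probability that points added at $\mathbf x\in R^M$, one of each type, form a simple fork, and set $\phi=0$ outside $R^M$. We have shown that
$$\frac1V\int_R\frac1{M^M}\int_{(B')^M}\phi(\mathbf x)\,d\mathbf x\,dz\ge\rho\,e^{-M-o(M)}.$$
For each $\mathbf x$, the set of $z$ with $\mathbf x\in(B')^M$ has volume at most $M$. The Mecke formula now gives (15).

**Step 5: conclusion.** A fork contains only special points, so $|T^+-T^-|\le3$ on it. Outside the event in (14), its volume is at most $M^5$. By (11), (13), (14) and (15), the expectation in (10) is at least
$$c\,\Theta\big(e^{-o(M)}-e^{-cM}\big)-3M^5\Theta e^{-cM}-3V^{-1}.$$
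Since $\Theta/V\ge4^{-M}e^{-M^3}$, the proposition follows. ∎

### 5.4 Proofs of Theorems 1.3 and 1.5

**Proof of Theorem 1.3.** For large $M$ and small $t$, the laws $\nu^t$ belong to a single class $\mathcal N_\Lambda$ determined by $\nu_0$, because $M\eta e^{3M}\to0$. Also $\|\nu^t\|\le2e^M$. Propositions 4.2 and 4.3 give, for large $M$,
$$\liminf_{t\downarrow0}\big(\beta(\nu^t)-\beta(\nu^{-t})\big)\ge e^{-2M^3}-Ce^{M-\gamma M^4}>0.$$
The difference between the means of $\nu^t$ and $\nu^{-t}$ tends to zero. For small $t>0$, one of these two laws therefore has a mean different from its value of $\beta$. It has the required form, with $\varepsilon=M\eta/(1+M\eta)$. The last claim of Proposition 4.2 and Jensen's inequality conclude. ∎

**Proof of Theorem 1.5.** If $m_n\not\to\infty$, then $m_n$ is constant along a subsequence, and Theorem 1.3 excludes universal consistency. Together with Theorem 1.4, this proves (ii).

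For (i), Propositions 3.1 and 3.2 show that the two conditions make one tree consistent. By Jensen's inequality, every forest is then consistent.

It remains to treat the case where $m_n\ge an$ along a subsequence, for some $a\in(0,1)$. Take $X$ uniform and $Y=f(X)=\cos(2\pi kX^1)$ for an integer $k$. Apply Proposition 2.3 with $v=\varepsilon an$. The cells of $\tau_v$ that are not contained in a leaf of the true tree have expected total Lebesgue measure at most $C\varepsilon+o(1)$. On each other cell, $T_n$ is constant and the integral of $f$ has modulus at most $1/k$. By Lemma 2.1(iii),
$$|\mathbb E[\hat F_n(X)f(X)]|\le C\varepsilon+\frac C{\varepsilon ak}+o(1).$$
For $\varepsilon$ small and then $k$ large, this is eventually below $1/4$ along the subsequence, whereas $\mathbb Ef(X)^2=1/2$. Hence $\mathcal R_n\not\to0$. ∎
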